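# The exact worst-case order of inexact operator splitting methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Bnouhachem [J. Glob. Optim. **41**, 417–426 (2008)] allow the error in each step of the Douglas–Peaceman–Rachford–Varga method to be $\nu$ times the distance between two successive residuals. Here $\gamma\in(0,2)$ is the relaxation factor and $\nu<(2-\gamma)/2$. We show that this tolerance changes the order of convergence. For a fixed scaling parameter, and in the worst case over all dimensions and all admissible errors, the number of iterations needed to bring the residual below $\varepsilon$ times the initial distance is of exact order
$$\varepsilon^{-p},\qquad p=1+\frac{2-\gamma}{\sqrt{(2-\gamma)^2-4\nu^2}} .$$
For every $\nu>0$ this is worse than the order $\varepsilon^{-2}$ of the exact method. The lower bound is attained by linear complementarity problems of dimension $O(\log^2(1/\varepsilon))$, and in Hilbert space the iterates can be unbounded. We find the exact order for a three-parameter family of restrictions, characterize the nonincreasing tolerances that preserve the rate of the exact method, and obtain the exponents of two inexact proximal point algorithms. An anchored variant needs only $O(1/\varepsilon)$ iterations under the restriction of Li and Bnouhachem.

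**Keywords** Inexactness restriction · Operator splitting method · Variational inequalities · Iteration complexity

**Mathematics Subject Classification (2020)** 65K15 · 47H05 · 90C33 · 90C60

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$, we look for a point $u^*\in\Omega$ with
$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge 0,\qquad\forall u\in\Omega. \tag{1}$$
For any $\beta>0$, the solutions are the zeros of the residual
$$e(u,\beta)=u-P_\Omega[u-\beta F(u)], \tag{2}$$
where $P_\Omega$ is the Euclidean projection onto $\Omega$.

Fix $\beta>0$ and $\gamma\in(0,2)$, and write $e^k=e(u^k,\beta)$. The Douglas–Peaceman–Rachford–Varga (DPRV) method [11,16] chooses $u^{k+1}$ so that
$$\Theta_k:=u^{k+1}+\beta F(u^{k+1})-u^k-\beta F(u^k)+\gamma e^k \tag{3}$$
vanishes. Its residual is $O(k^{-1/2})$, with a constant independent of the dimension, and this order is sharp [4,7,12]. Each step requires solving a nonlinear system, so one would like to accept errors $\Theta_k$ that are as large as possible.

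For the proximal point algorithm, Rockafellar [17] admitted summable relative errors, and Han and He [9] admitted square-summable ones. For the DPRV method, He [10] and He, Liao and Wang [11] used
$$\|\Theta_k\|\le\eta_k\|e^k\|,\qquad \sum_k\eta_k^2<\infty. \tag{4}$$
A constant relative error can cause divergence [18], and methods that allow one usually add a correction step [2,6,18]. Li and Bnouhachem [13] found a restriction that needs neither summability nor a correction:
$$\|\Theta_k\|\le\nu\|e^k-e^{k+1}\|,\qquad \nu<\frac{2-\gamma}{2}. \tag{5}$$
They proved $e^k\to0$ by contradiction, and in their experiments the number of iterations hardly increased. Their argument gives no rate. The rates for inexact fixed-point iterations in [3,14] assume a prescribed decay of the errors, which (5) does not provide.

This paper determines what such restrictions cost. We call $\{u^k\}$ *admissible* if
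$$\|\Theta_k\|^2\le\nu_k^2\|e^k-e^{k+1}\|^2+\kappa_k\big(\|e^k\|^2-\|e^{k+1}\|^2\big)+\eta_k^2\|e^k\|^2 \tag{6}$$
for all $k$, where $\nu_k,\kappa_k,\eta_k\ge0$ are given. The three terms on the right span the orthogonally invariant quadratic forms in $(e^k,e^{k+1})$. The middle one accepts any error that is accompanied by a sufficient decrease of the residual. For a solution $u^*$, put
$$D=\|(u^0-u^*)+\beta[F(u^0)-F(u^*)]\|.$$
Let $E_N$ be the supremum of $\|e^N\|/D$ over all dimensions, all problems (1), all solutions $u^*$ and all admissible sequences with $D>0$.

Our main result concerns the tolerances
$$\nu_k\equiv\nu<\frac{2-\gamma}2,\qquad \kappa_k\equiv\kappa,\qquad \eta_k^2=\frac{\eta^2}{k+1}. \tag{7}$$
It states that $E_N$ lies between two positive multiples of $N^{-\alpha}$, where
$$\alpha=\frac{\gamma\Delta-\eta^2}{\gamma(2-\gamma+\Delta)+2\kappa},\qquad \Delta=\sqrt{(2-\gamma)^2-4\nu^2}. \tag{8}$$
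So the tolerance enters the exponent. For the values $\gamma=1.5$, $\nu=0.2$ used in [13], the worst-case number of iterations is of order $\varepsilon^{-8/3}$. As far as we know, no dimension-free rate under (5) was previously available.

Section 3 proves this result. Section 4 identifies the tolerances that cost only a constant factor, treats the proximal point algorithm, and shows that anchoring removes the loss caused by (5).

We assume throughout that (1) has a solution. The upper bounds hold in any real Hilbert space, whose inner product we also write as $x^Ty$. The notation $X\asymp Y$ means that $X/Y$ lies between positive constants depending only on the parameters of the method.

## 2 Preliminaries

We use the abbreviations $b=(2-\gamma)/2$, $c=\gamma b\le 1/2$ and
$$z^k=(u^k-u^*)+\beta[F(u^k)-F(u^*)],\qquad d^k=e^{k+1}-e^k,\qquad r_k=\|e^k\|^2 .$$
Then $D=\|z^0\|$, and $\|u^k-u^*\|\le\|z^k\|$ by monotonicity. Definition (3) becomes
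$$z^{k+1}=z^k-\gamma e^k+\Theta_k. \tag{9}$$
The first lemma is contained in [13].

**Lemma 1** *Every sequence $\{u^k\}$ satisfies*
$$(z^k)^Te^k\ge r_k,\qquad (z^{k+1}-z^k)^Td^k\ge\|d^k\|^2. \tag{10}$$
*The second inequality is equivalent to*
$$2b\|d^k\|^2-2\Theta_k^Td^k\le\gamma(r_k-r_{k+1}). \tag{11}$$

*Proof* Let $x$, $f$ and $d$ be the differences of $u$, $\beta F(u)$ and $e(u,\beta)$ between two points. Firm nonexpansiveness of $P_\Omega$ gives $(x-f)^T(x-d)\ge\|x-d\|^2$. Hence
$$(x+f)^Td\ge\|d\|^2+f^Tx\ge\|d\|^2 .$$
Apply this to $(u^k,u^*)$ and to $(u^{k+1},u^k)$. For (11), use (9) and $-2(e^k)^Td^k=r_k-r_{k+1}+\|d^k\|^2$. □

By (11), an exact step always satisfies (6). From (10) we also get
$$r_k\le\|z^k\|^2,\qquad \|z^k-\gamma e^k\|^2\le\|z^k\|^2-2cr_k. \tag{12}$$

The next estimate is not sharp, but it allows variable tolerances. Put
$$S_N=\sum_{k<N}\Big(\eta_k^2+\frac{\nu_k^2+\kappa_k}{k+1}\Big).$$

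**Lemma 2** *Let $\bar\nu=\sup_k\nu_k<b$. There is a constant $C$, depending only on $\gamma$ and $\bar\nu$, such that every admissible sequence satisfies*
$$\|z^N\|^2+cNr_N\le\exp(CS_N)D^2,\qquad \Big(\sum_{k<N}\|\Theta_k\|\Big)^2\le CS_N\exp(CS_N)D^2 .$$

*Proof* Multiply (11) by $b$ and use $2b\Theta_k^Td^k\le b^2\|d^k\|^2+\|\Theta_k\|^2$. This gives
$$b^2\|d^k\|^2\le c(r_k-r_{k+1})+\|\Theta_k\|^2. \tag{13}$$
Inserting (6) in (13) shows that $(c+\kappa_k)(r_k-r_{k+1})+\eta_k^2r_k\ge0$. Whatever the sign of $r_k-r_{k+1}$, it follows that
$$p_k:=c(r_k-r_{k+1})+\eta_k^2r_k\ge0 .$$
Inserting (13) in (6) gives
$$(1-\bar\nu^2/b^2)\|\Theta_k\|^2\le(\nu_k^2/b^2+\kappa_k/c)\,p_k+\eta_k^2r_k .$$
Thus $\|\Theta_k\|^2\le\delta_kQ_k$, where
$$Q_k=(k+1)p_k+cr_k,\qquad \delta_k=C_0(S_{k+1}-S_k),\qquad C_0=\frac{\max\{b^{-2},c^{-1}\}}{1-\bar\nu^2/b^2}.$$

By (9), (12) and the Cauchy–Schwarz inequality,
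$$\|z^{k+1}\|^2\le(1+2\delta_k)\big(\|z^k\|^2-2cr_k+Q_k/2\big).$$
The definition of $Q_k$ can be rewritten as
$$(k+1)cr_{k+1}=(k+2)cr_k+(k+1)\eta_k^2r_k-Q_k .$$
Let $U_k=\|z^k\|^2+kcr_k$. Since $(k+1)cr_k\le U_k$ and $\eta_k^2\le c\delta_k$, the last two relations give
$$\frac{U_{k+1}}{1+2\delta_k}\le(1+\delta_k)U_k-\frac{Q_k}2 .$$
Hence $U_{k+1}+Q_k/2\le\exp(3\delta_k)U_k$, and by induction
$$U_N+\frac12\sum_{k<N}Q_k\le\exp(3C_0S_N)D^2 .$$
Finally, $(\sum\|\Theta_k\|)^2\le\sum\delta_k\cdot\sum Q_k$. So $C=3C_0$ works. □

As in [4,7], our examples are made of plane rotations. A *model* consists of a measure $\sigma$, a measurable complex function $\lambda$ with
$$\operatorname{Re}\lambda=|\lambda|^2,\qquad\operatorname{Im}\lambda\ge0,$$
and a sequence $\{z^k\}$ in $L^2(\sigma;\mathbb C)$, regarded as a real Hilbert space. Note that $\lambda$ is determined by $|\lambda|\in[0,1]$. We set $e^k=\lambda z^k$ and define $\Theta_k$ by (9). In a model, (10) and (11) hold with equality.

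**Lemma 3** *Up to a linear isometry, the vectors $z^k$ and $e^k$ of any model arise from a sequence $\{u^k\}$ for an affine monotone problem (1) in a Hilbert space, with $\|z^k\|=\sqrt2\,\|u^k-u^*\|$. If $\sigma$ consists of $n/4$ atoms and $\{z^k\}$ is bounded, one can take $\Omega=R^n_+$ and a mapping $\beta F$ whose matrix is skew-symmetric and orthogonal.*

*Proof* Write $\lambda=i\sin\phi\,\exp(-i\phi)$ with $\phi\in[0,\pi/2]$. On $L^2(\sigma;\mathbb C^2)$, let $M$ be multiplication by
$$i\begin{pmatrix}\sin2\phi&-\cos2\phi\\-\cos2\phi&-\sin2\phi\end{pmatrix}.$$
This operator is skew-symmetric and orthogonal. Take $\beta F=M$, $\Omega=\{(v_1,v_2):v_2=0\}$ and $u^*=0$. Then $e(v,\beta)=((Mv)_1,v_2)$. For
$$v^k=2^{-1/2}z^k\exp(-i\phi)\,(\cos\phi,\ \sin\phi)$$
we have $Mv^k=2^{-1/2}z^k\exp(-i\phi)\,(i\sin\phi,\,-i\cos\phi)$. Therefore
$$v^k+Mv^k=2^{-1/2}z^k(1,-i),\qquad e(v^k,\beta)=2^{-1/2}\lambda z^k(1,-i).$$
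This proves the first assertion, with $u^k=v^k$.

In the atomic case, choose real orthonormal coordinates in each of the two blocks, and let $K\ge2\sup_k\|v^k\|$. With $\mathbf 1$ the vector of ones, put
$$\Omega=R^n_+,\quad u^*=(K\mathbf 1,0),\quad \beta F(u)=M(u-u^*)+(0,K\mathbf 1),\quad u^k=u^*+v^k .$$
The residual at $u^k$ is the componentwise minimum of $u^k$ and $\beta F(u^k)$. By the choice of $K$, this is again $((Mv^k)_1,v^k_2)$. □

## 3 The inexact method and its convergence rate

In this section the tolerances are given by (7). Define
$$a=b-\sqrt{b^2-\nu^2},\qquad A=\gamma a+\kappa,\qquad B=2\gamma(b-a),\qquad \rho=\frac{A+\eta^2}{A+B}. \tag{14}$$
Then $0\le a<b$, $a^2+\nu^2=2ab$ and $\rho=1-2\alpha$. We have $\rho=0$ only for the exact method.

The main step is the change of variables
$$w^k=z^k-ae^k,\qquad \xi^k=\Theta_k-ad^k .$$
By (9) and (10), we have $(1-a)\|z^k\|\le\|w^k\|\le\|z^k\|$ and
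$$w^{k+1}=w^k-\gamma e^k+\xi^k,\qquad \|w^k-\gamma e^k\|^2\le\|w^k\|^2-Br_k. \tag{15}$$
The relation $a^2+\nu^2=2ab$ gives the identity
$$\|\xi^k\|^2=\|\Theta_k\|^2-\nu^2\|d^k\|^2+a\big(2b\|d^k\|^2-2\Theta_k^Td^k\big).$$
By (11), the restriction (6) therefore implies
$$\|\xi^k\|^2\le A(r_k-r_{k+1})+\frac{\eta^2}{k+1}\,r_k. \tag{16}$$
In a model, (15) holds with equality and (16) is *equivalent* to (6). Both bounds below come from these two relations.

**Theorem 1** *Under (7), there is a constant $C=C(\gamma,\nu,\kappa,\eta)$ such that every admissible sequence satisfies*
$$\|z^N\|^2+N\|e^N\|^2\le CN^{\rho}D^2,\qquad N\ge1 .$$

*Proof* For $\rho=0$ this is Lemma 2. Let $\rho>0$ and $t=\rho/(k+1)$. From (15), (16) and $\|x+y\|^2\le(1+t)(\|x\|^2+\|y\|^2/t)$ we obtain
$$\|w^{k+1}\|^2+A\Big(1+\frac1t\Big)r_{k+1}\le(1+t)\Big[\|w^k\|^2+\Big(\frac{A(k+1)+\eta^2}{\rho}-B\Big)r_k\Big].$$
Since $(A+\eta^2)/\rho=A+B$, this says that
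$$V_{k+1}\le\Big(1+\frac{\rho}{k+1}\Big)V_k,\qquad V_k:=\|w^k\|^2+A\Big(1+\frac k\rho\Big)r_k. \tag{17}$$
By (10) and (12),
$$V_0\le D^2-a(2b-a)r_0+\kappa r_0\le(1+\kappa)D^2 .$$
Hence $V_N\le(1+\kappa)(3N)^\rho D^2$. This bounds $\|z^N\|^2$, and it bounds $Nr_N$ when $A>0$.

If $A=0$, then $\nu=\kappa=0$. Apply Lemma 2 to the points $u^m,\dots,u^N$ with $m=\lfloor N/2\rfloor$. The corresponding sum $S$ is at most $\eta^2$. So $Nr_N$ is at most a constant times $\|z^m\|^2$, which has already been bounded. □

We now construct errors for which this estimate is sharp. They push the iterates slowly away from the solution, in a problem with rotation speeds on all scales.

**Theorem 2** *Assume (7) and $\rho>0$.*

1. *There are an affine monotone problem in a Hilbert space and an admissible sequence such that, for all $k\ge0$,*
$$\|e^k\|\asymp(k+1)^{-\alpha}D,\qquad \|u^k-u^*\|\asymp(k+1)^{\rho/2}D .$$
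2. *There is a constant $c_0>0$ with the following property. For every $N\ge2$, some monotone linear complementarity problem of dimension $O(\log^2N)$ has an admissible sequence with*
$$\|e^k\|\ge c_0(k+1)^{-\alpha}D>0,\qquad 0\le k\le N .$$

*Proof* *Step 1: a family of models.* In a model, $w^k=(1-a\lambda)z^k$ and $w^k-\gamma e^k=\mu w^k$, where
$$\mu=1-\frac{\gamma\lambda}{1-a\lambda},\qquad |\mu|^2=1-\frac{B|\lambda|^2}{|1-a\lambda|^2}=1-\frac{B|\lambda|^2}{1-a(2-a)|\lambda|^2}.$$
As $|\lambda|$ increases from $0$ to $1/4$, the number $x=|\mu|^2$ decreases strictly from $1$ to some $x_0\in(0,1)$. We regard $\lambda$ and $\mu$ as functions of $x\in[x_0,1]$.

Let $\sigma$ be a finite measure on $[x_0,1]$, and let $m\ge1$ be an integer to be fixed below. Define
$$t_k=\frac{\rho}{k+m+1},\qquad P_k=\prod_{j<k}(1+t_j),\qquad w^k=P_k\mu^k,\qquad z^k=\frac{w^k}{1-a\lambda},$$
where $\mu^k$ is the $k$th power of $\mu$. Then $\xi^k=t_k\mu w^k$, and
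$$\|w^k\|^2=P_k^2\int x^k\,d\sigma,\qquad Br_k=P_k^2\int x^k(1-x)\,d\sigma. \tag{18}$$
Multiplying (16) by $B/P_k^2$, we see that it is equivalent to $g_k(\sigma)\ge0$, where
$$g_k(\sigma)=\int\Big[\Big(A+\frac{\eta^2}{k+1}\Big)x^k(1-x)-A(1+t_k)^2x^{k+1}(1-x)-Bt_k^2x^{k+1}\Big]d\sigma .$$

*Step 2: the measure.* Take $d\sigma=x^{m-1}(1-x)^{\rho-1}dx$, and put
$$I_l=\int_{x_0}^1x^l(1-x)^{\rho-1}dx,\qquad J_l=I_l-I_{l+1}.$$
The integral $I_l$ differs from a beta integral by $O(x_0^l)$, so $I_l\asymp l^{-\rho}$ for $l\ge1$. Integration by parts gives
$$lJ_{l-1}=\rho I_l-x_0^l(1-x_0)^\rho. \tag{19}$$
With $l+1$ in place of $l$, this implies $(l+1)J_l\le\rho(I_l-J_l)$. Moreover, the last term of (19) is exponentially small. So, for every sufficiently large $m$ and all $l\ge m$,
$$J_l\le\frac{\rho I_l}{l+1+\rho},\qquad J_{l-1}\ge\frac{\rho I_l}{l}\Big(1-\frac1{2(l+1)^2}\Big).$$
Fix such an $m$ and let $l=k+m$. Then $t_k=\rho/(l+1)$ and
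$$g_k(\sigma)=\Big(A+\frac{\eta^2}{k+1}\Big)J_{l-1}-A(1+t_k)^2J_l-Bt_k^2I_l .$$
Using $k+1\le l$, we obtain
$$\begin{aligned}
\frac{(l+1)^2}{\rho I_l}\,g_k(\sigma)&\ge\Big(A+\frac{\eta^2}{l}\Big)\Big(l+2+\frac1{2l}\Big)-A(l+1+\rho)-B\rho\\
&\ge A+\eta^2-(A+B)\rho+\frac{A+\eta^2}{2l}=\frac{A+\eta^2}{2l}.
\end{aligned}$$
Thus, for some $c_1>0$,
$$g_k(\sigma)\ge c_1(k+1)^{-\rho-3},\qquad k\ge0, \tag{20}$$
and the model is admissible.

We have $P_k\asymp(k+1)^\rho$ and $J_{l-1}\asymp l^{-\rho-1}$. So (18) gives
$$\|w^k\|^2\asymp(k+1)^\rho,\qquad r_k\asymp(k+1)^{\rho-1}.$$
Lemma 3 now yields assertion 1.

*Step 3: reduction of the dimension.* Put $y=-\ln x$. Cover the range of $y$ by $O(\log N)$ intervals, namely $[0,1/N]$ and $(2^{i-1}/N,\,2^i/N]$ for $i\ge1$.

Consider one of these intervals, of length $h$. The complex disc of radius $3h/2$ about its midpoint lies in $\operatorname{Re}y\ge-1/N$. On this disc, $|\exp(-jy)|\le5$ for $0\le j\le N+1$. By Cauchy's estimates, the Taylor polynomial of degree $L-1$ approximates $x^j=\exp(-jy)$ on the interval within $8\cdot3^{-L}$.

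By Carathéodory's theorem, we can replace the part of $\sigma$ on this interval by a positive measure with at most $L$ atoms in its support and the same integrals of $1,y,\dots,y^{L-1}$. Doing so on each interval produces a measure $\sigma_N$ with $O(L\log N)$ atoms and the same mass as $\sigma$, such that
$$\Big|\int x^jd\sigma_N-\int x^jd\sigma\Big|\le16\cdot3^{-L}\sigma([x_0,1]),\qquad 0\le j\le N+1 .$$
For any fixed $\delta>0$, a choice $L=O(\log N)$ makes the right side at most $\delta N^{-\rho-3}$.

For $k<N$, the quantity $g_k$ is a combination of three of these moments with uniformly bounded coefficients. If $\delta$ is small, (20) therefore gives $g_k(\sigma_N)\ge0$ for $k<N$. Likewise, by (18), each $r_k$ with $k\le N$ keeps at least half of its value. Apply Lemma 3 to $z^0,\dots,z^N$ and continue with exact steps. □

The two theorems give the main result.

**Corollary 1** *Under (7), $E_N\asymp N^{-\alpha}$ for $N\ge2$, with $\alpha$ given by (8). In particular, $E_N\to0$ if and only if*
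$$\eta^2<\gamma\sqrt{(2-\gamma)^2-4\nu^2}.$$
*In that case, the worst-case number of iterations needed to reach $\|e^k\|\le\varepsilon D$ is of exact order $\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$.*

*If instead $\nu_k\equiv\nu\ge(2-\gamma)/2$, there is an admissible sequence in $R^4$ along which $\|e^k\|$ is a positive constant.*

*Proof* For $\rho>0$, combine Theorems 1 and 2. For $\rho=0$, the lower bound comes from exact steps in a model with one atom and $|\lambda|^2=1/(2N)$. Indeed, $|1-\gamma\lambda|^2=1-2c|\lambda|^2$, so
$$r_k=\frac1{2N}\Big(1-\frac cN\Big)^kD^2\ge\frac{D^2}{4N},\qquad k\le N. \tag{21}$$
For the last assertion, take one atom with $\lambda\ne0$, and let
$$z^{k+1}=\Big(1-\frac{\gamma\lambda}{1-b\lambda}\Big)z^k .$$
The factor has modulus one, and $\Theta_k=bd^k$. □

*Remark 1* In all these examples, $\|\beta[F(u)-F(v)]\|=\|u-v\|$. The self-adaptive rule of [13, (35)–(36)] would never change $\beta$, so the lower bounds remain valid when that rule is used.

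## 4 Choice of the tolerances and related methods

### 4.1 Tolerances that preserve the rate of the exact method

Corollary 1 shows that $\nu_k$ cannot stay away from zero if the order $N^{-1/2}$ is to be kept. The next theorem says exactly how fast it has to decrease.

**Theorem 3** *Let $\{\nu_k\}$, $\{\kappa_k\}$ and $\{\eta_k\}$ be nonincreasing, with $\nu_0<(2-\gamma)/2$. The following are equivalent:*

1. $\displaystyle\sum_{k}\Big(\eta_k^2+\frac{\nu_k^2+\kappa_k}{k+1}\Big)<\infty$;
2. $E_N=O(N^{-1/2})$;
3. *for every solvable problem (1) in a Hilbert space, every admissible sequence is bounded.*

*If they hold, every admissible sequence in $R^n$ converges to a solution.*

*Proof* Assume 1. Lemma 2 gives 2 and 3, and also $\sum\|\Theta_k\|<\infty$. In $R^n$, any cluster point of $\{u^k\}$ is a solution, and we take it as $u^*$. Then $\liminf\|z^k\|=0$ and $\|z^{k+1}\|\le\|z^k\|+\|\Theta_k\|$. Hence $z^k\to0$.

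Now suppose that 1 fails, and put
$$\tau_j=\big(\nu_{4^j}^2+\kappa_{4^j}+4^j\eta_{4^j}^2\big)^{1/2},\qquad j\ge1.$$
The terms of the series with $4^j\le k<4^{j+1}$ add up to at most $3\tau_j^2$, so $\sum\tau_j^2=\infty$. We can therefore choose $h_j\ge0$ with $\sum h_j^2=1$ and $\sum h_j\tau_j=\infty$.

Consider the model with the counting measure on $\{0,1,2,\dots\}$ and
$$\lambda_0=0,\qquad |\lambda_j|=2^{-j}\ \ (j\ge1),\qquad z^0=(0,h_1,h_2,\dots).$$
We put errors only in coordinate $0$, where they do not affect the residuals. For $j\ge1$ and $k\le4^j$,
$$|z_j^k|^2=(1-2c\,4^{-j})^kh_j^2\ge h_j^2/4 .$$
Every coordinate contributes a nonnegative amount to $r_k$, $\|d^k\|^2$ and $r_k-r_{k+1}$. Coordinate $j$ alone gives
$$r_k\ge4^{-j}\frac{h_j^2}4,\qquad \|d^k\|^2\ge\gamma^216^{-j}\frac{h_j^2}4,\qquad r_k-r_{k+1}\ge2c\,16^{-j}\frac{h_j^2}4 .$$
So the right side of (6) is at least $(2c_24^{-j}h_j\tau_j)^2$, where $c_2>0$ depends only on $\gamma$.

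Take $\Theta_0=0$. For $4^{j-1}\le k<4^j$, let coordinate $0$ of $\Theta_k$ be $c_24^{-j}h_j\tau_j$. The sequence is admissible, and (6) is strict whenever $\Theta_k\ne0$. At time $4^J$, coordinate $0$ equals
$$T_J=\frac34c_2\sum_{j\le J}h_j\tau_j .$$
Since $T_J\to\infty$, statement 3 fails.

To see that 2 fails, fix $J$ with $T_J>0$. Keep only the coordinates $0,\dots,J$, and take exact steps from time $4^J$ on. Then change $\lambda_0$ so that $|\lambda_0|^2=1/(2N)$. By continuity, the finitely many inexact steps remain admissible for large $N$, and coordinate $0$ at time $4^J$ tends to $T_J$ as $N\to\infty$. Since $D\le1$, estimate (21) applied to this coordinate gives
$$\liminf_{N\to\infty}\sqrt N\,E_N\ge T_J/2 .$$
As $J$ is arbitrary, $\sqrt N\,E_N\to\infty$. □

For nonincreasing tolerances, the square summability in (4) is thus necessary as well as sufficient for these properties. Its counterpart for (5) is $\sum\nu_k^2/(k+1)<\infty$. A decay like $1/\log k$ is enough, while $1/\sqrt{\log k}$ is not.

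### 4.2 The proximal point algorithm

Let $T$ be a maximal monotone operator on a Hilbert space with a zero $u^*$, and let $J_T=(I+T)^{-1}$. In this subsection we put
$$\gamma=1,\qquad z^k=u^k-u^*,\qquad e^k=u^k-J_Tu^k,\qquad \Theta_k=u^{k+1}-J_Tu^k,\qquad D=\|z^0\|.$$
Relations (9)–(11) hold because $I-J_T$ is firmly nonexpansive, and the proofs of Lemma 2 and Theorem 1 used nothing else. Conversely, each model in Theorem 2 or (21) is of this form, with $T$ the multiplication by $i\tan\phi$. Worst cases are now taken over all Hilbert spaces and all such $T$.

We first consider Rockafellar's relative criterion [17]. The critical tolerance is $k^{-1/2}$, with constant one.

**Corollary 2** *Let $0\le\delta_k<1$ and $\sqrt k\,\delta_k\to\delta<\infty$. Under the restriction*
$$\|u^{k+1}-J_Tu^k\|\le\delta_k\|u^{k+1}-u^k\|, \tag{22}$$
*the worst-case value of $\|e^N\|/D$ is $N^{-(1-\delta^2)/2+o(1)}$.*

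*Proof* Condition (22) reads $\|\Theta_k\|\le\delta_k\|\Theta_k-e^k\|$. It implies $\|\Theta_k\|\le\frac{\delta_k}{1-\delta_k}\|e^k\|$, and it follows from $\|\Theta_k\|\le\frac{\delta_k}{1+\delta_k}\|e^k\|$.

For the upper bound, take $\eta>\delta$, $\kappa=0$ and a small $\nu>0$. Then (17) holds from some index $k_0$ on, and Lemma 2 bounds $V_{k_0}$ by a constant times $D^2$. Let $\eta\to\delta$ and $\nu\to0$ in (8).

For the lower bound, use (21) if $\delta=0$. Otherwise take $0<\eta<\delta$ and $\nu=\kappa=0$. The model from Steps 1 and 2 of Theorem 2 satisfies (22) from some index $k_0$ on. For $k<k_0$, redefine $z^k=(1-\lambda)^{k-k_0}z^{k_0}$, which makes the first steps exact. These vectors lie in $L^2$ because $|\lambda|\le1/4$. Let $\eta\to\delta$. □

Differences of residuals also govern the error when no stopping test is used. Suppose that the inner solver starts from the extrapolated point $2u^k-u^{k-1}$ and reduces its distance to $J_Tu^k$ by a fixed factor $q$:
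$$\|u^{k+1}-J_Tu^k\|\le q\,\|2u^k-u^{k-1}-J_Tu^k\|,\qquad u^{-1}=u^0. \tag{23}$$

**Theorem 4** *Let $0<q<1/3$. Under (23), the worst-case value of $\|e^N\|/D$ is of exact order $N^{-1/p}$, where*
$$p=1+\frac{1-3q^2}{\sqrt{(1-q^2)(1-9q^2)}} .$$

*Proof* Condition (23) says that $\|\Theta_0\|\le q\|e^0\|$ and $\|\Theta_{k+1}\|\le q\|\Theta_k+d^k\|$. In place of (14), take $\eta=0$ and
$$\omega=\frac{q^2}{1-q^2},\quad B=\sqrt{1-8\omega},\quad a=\frac{1-B}2,\quad A=a-\omega,\quad \rho=\frac A{A+B}.$$
Then $a^2=a-2\omega$, $A>0$ and $(1-\rho)/2=1/p$. We still have $B=2\gamma(b-a)$, so (15) holds. Comparing coefficients gives
$$\|\xi^k\|^2=\frac{\|\Theta_k\|^2-q^2\|\Theta_k+d^k\|^2}{1-q^2}+A\big(\|d^k\|^2-2\Theta_k^Td^k\big). \tag{24}$$

*Upper bound.* Let $\tilde r_k=r_k+\|\Theta_k\|^2/(A(1-q^2))$. By (11) and (24),
$$\|\xi^k\|^2\le A(\tilde r_k-\tilde r_{k+1}),$$
so $\sum\|\xi^k\|^2=O(D^2)$. Inequality (11) reads $B\|d^k\|^2\le r_k-r_{k+1}+2(\xi^k)^Td^k$. Hence $\sum\|d^k\|^2$ and $\sum\|\Theta_k\|^2$ are also $O(D^2)$.

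Define $V_k$ with $\tilde r_k$ in place of $r_k$. The derivation of (17) now gives
$$V_{k+1}\le\Big(1+\frac\rho{k+1}\Big)\big[V_k+B(\tilde r_k-r_k)\big].$$
The additional terms have sum $O(D^2)$. Thus $V_N=O(N^\rho D^2)$ and $r_N=O(N^{\rho-1}D^2)$.

*Lower bound.* Steps 1 and 2 of the proof of Theorem 2 apply with the present $a$, $A$ and $B$. For every large $m$, they produce a model satisfying (16) and $r_k\asymp(k+1)^{\rho-1}$. By (24), this model has $\|\Theta_k\|\le q\|\Theta_k+d^k\|$. It remains to arrange that $\|\Theta_{k+1}\|\le\|\Theta_k\|$ and $\|\Theta_0\|\le q\|e^0\|$.

With $l=k+m$ and $t=\rho/(l+1)$, we have $\Theta_k=\psi w^k$, where
$$\psi=t\mu\,[1+a(1-\mu)]-a(1-\mu)^2 .$$
Since $|\mu|^2=x$ and $|1-\mu|^2=(1-x)/B$, the real part of $\mu$ is affine in $x$. So $|\psi|^2$ is a polynomial in $t$ and $x$. Also, $|\psi|=O(t+1-x)$, and $|\psi|\ge t/2$ when $1-x$ is at most a small constant times $t$. Therefore $\|\Theta_k\|^2=P_k^2G_l$, where
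$$G_l=\int_{x_0}^1|\psi|^2x^{l-1}(1-x)^{\rho-1}dx\asymp l^{-\rho-2}.$$
Up to an exponentially small term, $G_l$ equals $\int_0^1x^{l-1}(1-x)^{\rho-1}dx$ times a rational function of $l$ that does not depend on $m$. Hence $G_{l+1}/G_l=1-(\rho+2)/l+O(l^{-2})$, and
$$\frac{\|\Theta_{k+1}\|^2}{\|\Theta_k\|^2}=1-\frac{2-\rho}{l}+O(l^{-2}),\qquad \frac{\|\Theta_0\|^2}{r_0}=\frac{BG_m}{J_{m-1}}=O(1/m).$$
As $\rho<1$, both requirements hold when $m$ is large. □

### 4.3 An anchored method

We return to (1). The loss caused by (5) disappears if the right side of each subproblem is averaged with its initial value, as in Halpern's iteration [8]. Replace (3) by
$$\tilde\Theta_k=z^{k+1}-\frac1{k+2}z^0-\frac{k+1}{k+2}(z^k-\gamma e^k). \tag{25}$$
The solution $u^*$ cancels from this expression, so the subproblem has the same form as before.

The rate $O(1/N)$ is known for exact steps [15] and for relative errors of order $1/(\sqrt k\log k)$ [1]. The proof below adapts the potential argument of [5] to the constant tolerance in (5).

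**Proposition 1** *If $\|\tilde\Theta_k\|\le\nu\|e^k-e^{k+1}\|$ for all $k$, with $\nu<b$, then*
$$\|e^N\|\le\exp\Big(\frac{\nu^2}{\gamma(b-\nu)}\Big)\frac{2D}{\gamma(N+1)} .$$

*Proof* Put $y^k=z^k-z^0$, $f^k=(k+1)e^k$ and $s^k=f^{k+1}-f^k$. By (25),
$$\begin{aligned}
(k+1)(z^{k+1}-z^k)&=-y^{k+1}-\gamma f^k+(k+2)\tilde\Theta_k,\\
(k+2)(z^{k+1}-z^k)&=-y^{k}-\gamma f^k+(k+2)\tilde\Theta_k .
\end{aligned}$$
Take the inner product of the first line with $f^{k+1}$ and of the second with $f^k$, and subtract. By (10), the resulting left side is at least
$$(k+1)(k+2)\|d^k\|^2=\|s^k\|^2-(k+2)r_{k+1}+(k+1)r_k .$$
For $\Phi_k=(y^k)^Tf^k-(k+1)r_k+\frac\gamma2\|f^k\|^2$, this gives
$$\Phi_{k+1}-\Phi_k\le-b\|s^k\|^2+(k+2)\tilde\Theta_k^Ts^k .$$
Since $(k+2)d^k=s^k-e^k$, the right side is at most
$$-(b-\nu)\|s^k\|^2+\nu\|e^k\|\,\|s^k\|\le\frac{\nu^2r_k}{4(b-\nu)} .$$
We have $\Phi_0\le0$. By (10),
$$\Phi_N\ge\frac\gamma2\|f^N\|^2-D\|f^N\|\ge\frac\gamma4\|f^N\|^2-\frac{D^2}\gamma .$$
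Therefore
$$\|f^N\|^2\le\frac{4D^2}{\gamma^2}+\frac{\nu^2}{\gamma(b-\nu)}\sum_{k<N}\frac{\|f^k\|^2}{(k+1)^2}.$$
The discrete Gronwall inequality and $\sum(k+1)^{-2}<2$ finish the proof. □

For $\gamma=1.5$ and $\nu=0.2$, this gives $\|e^N\|\le2.3\,D/(N+1)$. Without the anchor, the worst case is of order $N^{-3/8}D$.

## 5 Conclusions

We have found the exact dimension-free order of the inexact DPRV method under the restrictions (6)–(7). Every constant tolerance $\nu>0$ in the restriction of Li and Bnouhachem costs a power of the accuracy, and their bound $\nu<(2-\gamma)/2$ cannot be enlarged. A logarithmic decay of the tolerance restores the order of the exact method, and anchoring gives the rate $O(1/N)$ with a constant tolerance.

The lower bounds concern the worst errors that a restriction accepts, in a dimension that grows slowly with the accuracy. They do not describe a particular inner solver, or the asymptotic behaviour on one fixed finite-dimensional problem, so they do not conflict with the experiments in [13].
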